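# Rosenblatt's Formula as a Finite-Sample Upper Bound on the Bias of Nadaraya–Watson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenblatt's formula gives the bias of the Nadaraya–Watson estimator as the bandwidth tends to zero. Tosatto, Akrour and Peters observed that it is not an upper bound, and proposed instead a first-order bound for log-Lipschitz designs. We ask whether the formula itself becomes a bound, with its exact constant and no remainder, when its derivatives are replaced by uniform bounds. It does. Conditionally on the distances from the samples to the query, this holds for every radial kernel, bandwidth, sample size and dimension, and it yields finite-sample confidence intervals. In the infinite-sample limit, the formula holds as written for the uniform, Epanechnikov, biweight and triweight kernels. Among product kernels, only the Gaussian obeys the design term of the formula in all dimensions. The main tool is a sharp inequality for log-Lipschitz densities on the sphere.

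## 1 Introduction

A prediction is easier to trust when it comes with an error bound that is valid for the bandwidth and sample size actually used. For kernel regression, the difficult part of such a bound is the bias.

Rosenblatt (1969) showed that the bias of the Nadaraya–Watson estimator has order $h^2$ in the bandwidth $h$. His formula has a curvature term and a design term. It remains a standard tool: Balestriero and LeCun (2025), for example, apply it to regression functions with bounded gradient and Laplacian. Its remainder is unspecified, however, so it guarantees nothing at a given $h$.

Explicit guarantees are usually of first order in $h$ (Györfi et al., 2002, Chapter 5; Murali et al., 2026). This includes the bound of Tosatto et al. (2020), who treat the infinite-sample limit under weak Lipschitz conditions on the regression function and on the logarithm of the design density. Their simulations show that Rosenblatt's formula is usually more accurate than their bound, but can fall below the true bias. Armstrong and Kolesár (2020) obtain higher-order worst-case bounds conditionally on all covariates. At second order these need control of the full Hessian or Taylor remainder, though no assumption on the design.

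The product of the two Lipschitz constants of Tosatto et al. is exactly what bounds Rosenblatt's design term. We show that this product bounds the true effect of the design at every bandwidth, with Rosenblatt's coefficient. Apart from it, only the Laplacian of the regression function enters.

For the Gaussian kernel with infinitely many samples, this follows from a transport inequality of Khudiakova et al. (2024), which is the closest earlier result. Their inequality uses strong log-concavity. It gives nothing for the uniform kernel, and in dimension $d$ it loses a factor $(d+4)/2$ for the Epanechnikov kernel. We instead condition on the distances to the query, a standard device in nearest-neighbour theory (Biau and Devroye, 2015). This reduces the problem to an inequality on the sphere, which we prove with its optimal constant.

## 2 Preliminaries

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., where $X_i\in\mathbb R^d$ has density $f$, called the *design*. Let $Y_i=m(X_i)+\epsilon_i$, with integrable noise and $\mathbb E[\epsilon_i\mid X_i]=0$. Fix a query point $x$. We write $|\cdot|$ for the Euclidean norm, $\mathcal B(r)$ for the open ball of radius $r$ around $x$, and
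$$R_i=|X_i-x|,\qquad \mathbf R=(R_1,\dots,R_n).$$

A kernel is an even probability density $K$ with covariance $\mu_2I$. The Nadaraya–Watson estimate is
$$\hat m_n(x)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{K((X_i-x)/h)}{S_n},\qquad S_n=\sum_{j=1}^nK((X_j-x)/h),$$
defined when $S_n>0$. With $Z\sim K$, put
$$m_h(x)=\frac{\mathbb E[m(x+hZ)f(x+hZ)]}{\mathbb E f(x+hZ)},\qquad \bar m_h(x)=\mathbb E\,m(x+hZ).$$
The first is the limit of $\hat m_n(x)$ as $n\to\infty$. The second is the same limit for a flat design. We call $m_h(x)-\bar m_h(x)$ the *design bias*.

**Theorem 1** (*Classical expansion; Rosenblatt, 1969, for $d=1$*). Let $K$ be compactly supported or Gaussian. Suppose that $m$ is $C^2$ and $f$ is $C^1$ near $x$, that $f(x)>0$, and that $\mathbb E|m(X_1)|<\infty$. As $h\to0$,
$$m_h(x)-m(x)=\mu_2h^2\Big(\tfrac12\Delta m(x)+\nabla m(x)\cdot\nabla\log f(x)\Big)+o(h^2).$$

We also consider general *radial weights*: measurable functions $W_i$ of $\mathbf R$ that sum to one, possibly defined only on an event determined by $\mathbf R$. They include Nadaraya–Watson weights with any radial kernel, bandwidths chosen from $\mathbf R$, and nearest-neighbour weights.

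## 3 Main Result

Our first bound needs regularity only along spheres centred at the query. Fix $r_0\in(0,\infty]$, and let $U$ be uniform on the unit sphere $\mathbb S^{d-1}$.

**Definition 1** (*Spherical Lipschitz continuity at $x$*). A function $u$ is spherically $L$-Lipschitz if
$$|u(y)-u(z)|\le L|y-z|\qquad\text{whenever } |y-x|=|z-x|<r_0.$$

This follows from ordinary Lipschitz continuity on $\mathcal B(r_0)$, and it permits jumps in the radial direction. For $d=1$ it also follows from the weak condition $|u(y)-u(x)|\le L|y-x|$ of Tosatto et al. Our assumptions are as follows.

- **A1.** $f>0$ on $\mathcal B(r_0)$, and $\log f$ is spherically $L_f$-Lipschitz.
- **A2.** $m$ is spherically $L_m$-Lipschitz.
- **A3.** $|\mathbb E\,m(x+rU)-m(x)|\le Dr^2/(2d)$ for all $r<r_0$.

Assumption A3 holds if $m$ is $C^2$ with $|\Delta m|\le D$ on $\mathcal B(r_0)$. Indeed, the derivative of $\mathbb E\,m(x+rU)$ in $r$ is $r/d$ times the average of $\Delta m$ over $\mathcal B(r)$.

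The counterpart of the bracket in Theorem 1 is
$$C=\tfrac12D+L_mL_f.$$
For samples outside $\mathcal B(r_0)$ we use $M=\sup\{|m(z)-m(x)|:f(z)>0\}$. This may be infinite, and we set $\infty\cdot0=0$.

**Theorem 2** (*Finite-sample bound*). Assume A1–A3, let the weights be radial, and put
$$B_n=\frac Cd\sum_{R_i<r_0}|W_i|R_i^2+M\sum_{R_i\ge r_0}|W_i|.$$

(i) Almost surely, $\big|\mathbb E[\hat m_n(x)\mid\mathbf R]-m(x)\big|\le B_n$.

(ii) Suppose also that $\mathbb E[e^{t\epsilon_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all real $t$, and put
$$V_n=\sigma^2\sum_iW_i^2+\frac{L_m^2}{d}\sum_{R_i<r_0}W_i^2R_i^2.$$
Then, for $0<\delta<1$, almost surely,
$$\mathbb P\Big(|\hat m_n(x)-m(x)|>B_n+\sqrt{2V_n\log(2/\delta)}\ \Big|\ \mathbf R\Big)\le\delta.$$

(iii) For all $D,L_m,L_f$ there is a pair $(m,f)$ satisfying A1–A3 with $r_0=\infty$ such that, for all nonnegative radial weights,
$$\mathbb E[\hat m_n(x)\mid\mathbf R]-m(x)\ge B_n-\frac{L_mL_f^3}{d^2(d+2)}\sum_iW_iR_i^4.$$

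For nonnegative weights supported in $\mathcal B(r_0)$, part (i) reads
$$\big|\mathbb E[\hat m_n(x)\mid\mathbf R]-m(x)\big|\le\Big(\frac1d\sum_iW_iR_i^2\Big)\Big(\frac D2+L_mL_f\Big).$$
This is Rosenblatt's formula with $\mu_2h^2$ replaced by its observed value. If the samples with positive weight lie within distance $R$, part (iii) shows that the bound is attained up to relative error $L_f^2R^2/(d(d+2))$. The width in (ii) depends on the data only through $\mathbf R$, so the bandwidth may be chosen to minimize it without affecting coverage.

The next bounds are deterministic. Let $K_p(z)\propto(1-|z|^2)^p\mathbf 1_{|z|<1}$ for $p=0,1,2,\dots$. For this kernel $\mu_2=1/(d+2p+2)$.

**Theorem 3** (*Bounds in terms of the bandwidth*). Let $m$ and $\log f$ be Lipschitz on $\mathcal B(r_0)$ with constants $L_m$ and $L_f$, and let $h\le r_0$.

(i) Let $K=K_p$, or let $K$ be Gaussian and $r_0=\infty$. Then
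$$|m_h(x)-\bar m_h(x)|\le\mu_2h^2L_mL_f.\tag{1}$$
If A3 also holds, then
$$|m_h(x)-m(x)|\le\mu_2h^2\Big(\frac D2+L_mL_f\Big).\tag{2}$$

(ii) Assume A3. Let $K$ be any bounded, radially nonincreasing kernel that vanishes for $|z|\ge1$. For every $n\ge1$,
$$\big|\mathbb E[\hat m_n(x)\mid S_n>0]-m(x)\big|\le\frac{h^2}{d+2}\Big(\frac D2+L_mL_f\Big).$$

By Theorem 1, the factor $\mu_2$ cannot be lowered. Neither can the factor $1/(d+2)$ in (ii), for any $n$, because the uniform kernel satisfies $\mathbb E[\hat m_n(x)\mid S_n>0]=m_h(x)$. Inequality (1) needs no second derivative, so the design contributes only at order $h^2$ even at a kink of $m$.

| Kernel | Coefficient in (1) from strong log-concavity | Optimal coefficient |
|---|---|---|
| Uniform, $K_0$ | none | $1/(d+2)$ |
| Epanechnikov, $K_1$ | $1/2$ | $1/(d+4)$ |
| Biweight, $K_2$ | $1/4$ | $1/(d+6)$ |
| Triweight, $K_3$ | $1/6$ | $1/(d+8)$ |
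| Standard Gaussian | $1$ | $1$ |

*Table 1: The coefficients given by Khudiakova et al. (2024) and by Theorem 3.*

Tosatto et al. use a product kernel, a vector of bandwidths and the $\ell_1$ norm. For product kernels the answer depends on the norm. With a vector of bandwidths, $hZ$ means $(h_1Z_1,\dots,h_dZ_d)$.

**Theorem 4** (*Product kernels*). Let $K(z)=\prod_jk(z_j)$, where $k$ is an even density with variance $\mu_2$ and $\Lambda(t)=\log\int e^{tz}k(z)\,dz$ is finite for all $t$.

(i) Let $k$ be log-concave. Over all $m$ and $\log f$ that are Lipschitz on $\mathbb R^d$ for the $\ell_1$ norm, with constants $L_m$ and $L_f>0$,
$$\sup_{m,f}|m_h(x)-\bar m_h(x)|=L_m\sum_{j=1}^dh_j\Lambda'(h_jL_f).$$

(ii) With a scalar bandwidth and Euclidean Lipschitz constants on $\mathbb R^d$, inequality (1) holds for all $m$, $f$ and $d$ if and only if $k$ is Gaussian.

In case (i), Rosenblatt's term $\mu_2L_mL_f\sum_jh_j^2$ is therefore a bound at all bandwidths exactly when $\Lambda'(t)\le\mu_2t$ for $t\ge0$. By Theorem 3, the one-dimensional kernels of Table 1 all qualify.

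Theorems 2 and 3 rest on the following inequality.

**Theorem 5** (*Log-Lipschitz densities on the sphere*). Let $U$ be uniform on $\mathbb S^{N-1}\subset\mathbb R^N$, $N\ge1$. Let $u$ and $g$ be Lipschitz on the sphere for the Euclidean distance of $\mathbb R^N$, with constants $a$ and $b$. Then
$$\left|\frac{\mathbb E[u(U)e^{g(U)}]}{\mathbb E e^{g(U)}}-\mathbb Eu(U)\right|\le\frac{ab}{N}.$$
The constant $1/N$ is optimal for every $N$.

It follows that the optimal subgaussian constant for Euclidean Lipschitz functions is $1/N$ on $\mathbb S^{N-1}$ (Proposition 1), and by projection $1/(d+2)$ on the unit ball of $\mathbb R^d$. Both equal the variance of a coordinate.

The sharp logarithmic Sobolev inequality (Mueller and Weissler, 1982) gives $1/(N-1)$ in Theorem 5. That misses Rosenblatt's coefficient in every dimension, and would double the design term of Theorem 2 in the plane. Aubrun et al. (2024) proved tail bounds $e^{-Nt^2/2}$ for functions that are 1-Lipschitz in the geodesic distance. Theorem 5 is false for that distance, since $\arcsin U_1$ has variance greater than $1/N$. Our proof therefore works inside the ball.

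All proofs are in the Appendix.

## 4 Examples

The following examples are computed in closed form.

**Tightness.** Let $m(z)=z_1$, and let $f(z)\propto e^{z_1}$ on the window, as in the tail of a Laplace design. For the uniform kernel with $d=1$, the bias is $h\coth h-1$. For the Epanechnikov kernel with $d=1$, and for the uniform kernel with $d=3$, it is $h^2/(h\coth h-1)-3$.

| $h$ | Uniform: bias | Bound (2) | Epanechnikov: bias | Bound (2) |
|---|---|---|---|---|
| 0.5 | 0.0820 | 0.0833 | 0.0496 | 0.0500 |
| 1 | 0.3130 | 0.3333 | 0.1945 | 0.2000 |
| 2 | 1.0746 | 1.3333 | 0.7222 | 0.8000 |

*Table 2: The true bias and its bound for $d=1$.*

**Comparison with first-order bounds.** Take $m(z)=\sqrt{1+z_1^2}$, a test function of Tosatto et al., with $f(z)\propto e^{-|z|}$ and the Epanechnikov kernel. Here $L_m=L_f=D=1$. Theorem 3(ii) bounds the bias by $1.5h^2/(d+2)$ at every query and sample size. The usual first-order bound, which does not use $D$, is $h$. For $d=10$ and $h=1$, these are $0.125$ and $1$.

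**The weak conditions do not suffice for $d\ge2$.** Take $x=0$ and, on a ball around it,
$$m(z)=L_m|z|\operatorname{sgn}z_1,\qquad f(z)\propto\exp(L_f|z|\operatorname{sgn}z_1).$$
Both $m$ and $\log f$ are weakly Lipschitz at $0$, and A3 holds with $D=0$. A sample at distance $r$ has conditional bias $L_mr\tanh(L_fr)$. As $r\to0$, this is $d$ times the value allowed by Theorem 2.

**The two terms must be bounded separately.** In dimension one, take $f(z)\propto e^{\max(z,0)}$ near $0$, with $m(0)=0$ and $m'(z)=e^{-2\max(z,0)}$. Then $m'$ is Lipschitz, and $m''/2+m'f'/f=0$ away from $0$. Yet $m(r)f(r)+m(-r)f(-r)$ is a positive multiple of $\sinh r-r$, so the bias at $0$ is positive. Hence $C$ cannot be replaced by the essential supremum of the absolute value of Rosenblatt's bracket.

We do not know exactly which radial kernels satisfy (1) with their own $\mu_2$. Theorem 2 applies to all radial kernels regardless.

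## A Appendix

When the reference distribution is clear, we write $\mathbb E_gu=\mathbb E[ue^g]/\mathbb Ee^g$. We first prove Theorem 5, then three auxiliary propositions, and then the regression bounds.

**Proof of Theorem 5.** Extend $u$ and $g$ to $\mathbb R^N$ with the same Lipschitz constants, and mollify. The inequality is preserved under uniform limits. We may thus assume that $u$ and $g$ are smooth, with $|\nabla u|\le a$ and $|\nabla g|\le b$ everywhere. Adding a constant to $g$, we also assume $\mathbb Ee^{g(U)}=1$.

Write $\langle\cdot\rangle$ for the average over the unit ball. The area of the sphere is $N$ times the volume of the ball. For a smooth function $\phi$ and a smooth divergence-free field $F$ on the closed ball, the divergence theorem therefore gives
$$\mathbb E[\phi(U)\,U\cdot F(U)]=\frac1N\langle\nabla\phi\cdot F\rangle.\tag{3}$$

Let $P$ be the harmonic function in the ball with boundary values $e^g$. It is positive and smooth on the closed ball, and the mean value property gives $P(0)=\langle P\rangle=1$. (Harmonic extension also underlies the entropy inequality of Beckner, 1992.)

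*Step 1: the average gradient of $P$.* Put $J=\langle|\nabla P|\rangle$. Apply (3) with $F=\nabla P$ and $\phi=\log P-g$. Since $\phi$ vanishes on the sphere,
$$\Big\langle\frac{|\nabla P|^2}{P}\Big\rangle=\langle\nabla g\cdot\nabla P\rangle\le bJ.$$
By the Cauchy–Schwarz inequality, $J^2\le\langle P\rangle\langle|\nabla P|^2/P\rangle\le bJ$. Hence $J\le b$.

*Step 2: a field with flux $e^g-1$.* As in the classical solution of the Neumann problem in a ball, put
$$F(y)=\int_0^1(\nabla P)(ty)\,dt.$$
This field is divergence-free, and $y\cdot F(y)=P(y)-P(0)$, which equals $e^{g(y)}-1$ on the sphere. By (3),
$$|\mathbb E_gu-\mathbb Eu|=\frac1N|\langle\nabla u\cdot F\rangle|\le\frac aN\int_0^1\big\langle|(\nabla P)(t\,\cdot)|\big\rangle\,dt.$$
The integrand is the average of $|\nabla P|$ over the centred ball of radius $t$. The function $|\nabla P|$ is subharmonic, being the norm of a vector of harmonic functions. Its average is therefore nondecreasing in $t$, and so is at most $J\le b$. This proves the inequality.

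For optimality, take $u(y)=y_1$ and $g(y)=by_1$, and let $b\to0$. The left side is $b\,\mathbb EU_1^2+O(b^2)=b/N+O(b^2)$. ∎

**Proposition 1.** Under the assumptions of Theorem 5, for every real $t$,
$$\log\mathbb E_g\,e^{t(u-\mathbb Eu)}\le\frac{|t|ab}{N}+\frac{t^2a^2}{2N}.$$

*Proof.* We integrate a differential inequality, as in Herbst's argument. Replacing $u$ by $-u$, we may assume $t\ge0$. The left side vanishes at $t=0$, and its derivative is $\mathbb E_{g+tu}u-\mathbb Eu$. By Theorem 5 this is at most $a(b+ta)/N$. ∎

**Proposition 2.** Let $U$ be uniform on $\mathbb S^{N-1}$, and let $\rho(s)=\mathbb E[U_1e^{sU_1}]/\mathbb Ee^{sU_1}$. For $s\ge0$,
$$\frac sN-\frac{s^3}{N^2(N+2)}\le\rho(s)\le\frac sN.$$

*Proof.* Let $\varphi(s)=\mathbb Ee^{sU_1}$. The function $\varphi(|y|)=\mathbb Ee^{y\cdot U}$ equals its own Laplacian, so $\varphi''+(N-1)\varphi'/s=\varphi$. For $\rho=\varphi'/\varphi$ this becomes
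$$(s^{N-1}\rho)'=s^{N-1}(1-\rho^2).$$
Also $\rho(0)=0$ and $\rho\ge0$. Integration gives $\rho\le s/N$. Inserting this bound on the right and integrating again gives the lower bound. ∎

**Proposition 3.** Let $Z\in\mathbb R$ have a density $k$ as in Theorem 4(i). If $u$ and $g$ are Lipschitz with constants $a$ and $b$, then $|\mathbb E_gu-\mathbb Eu|\le a\Lambda'(b)$.

*Proof.* Let $\Phi$ be the distribution function of $Z$. Half-lines are isoperimetric for even log-concave densities (Bobkov, 1996). Precisely, if $A$ is a Borel set with $\mathbb P(Z\in A)\ge\Phi(z)\in(0,1)$, then $\mathbb P(Z\in A+[-t,t])\ge\Phi(z+t)$ for all $t>0$.

On the interior of the support of $k$, let $u^*(z)$ be the lower $\Phi(z)$-quantile of $u(Z)$. Then $u^*$ is nondecreasing, and $u^*(Z)$ has the law of $u(Z)$. Taking $A=\{u\le u^*(z)\}$ gives
$$\mathbb P\big(u(Z)\le u^*(z)+at\big)\ge\Phi(z+t).$$
Hence $u^*(z+t)\le u^*(z)+at$, and $u^*$ is $a$-Lipschitz. Define $g^*$ likewise.

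The Hardy–Littlewood rearrangement inequality gives $\mathbb E_gu\le\mathbb E_{g^*}u^*$. The functions $az-u^*(z)$ and $bz-g^*(z)$ are nondecreasing, and two nondecreasing functions of a real random variable have nonnegative covariance. Using this fact twice,
$$\mathbb E_{g^*}u^*-\mathbb Eu^*\le a\,\mathbb E_{g^*}Z\le a\,\frac{\mathbb E_{g^*}[Ze^{bZ-g^*(Z)}]}{\mathbb E_{g^*}e^{bZ-g^*(Z)}}=a\Lambda'(b).$$
The same argument applies to $-u$. ∎

**Proof of Theorem 2.** Given $\mathbf R$, the weights are fixed and the pairs $(X_i,Y_i)$ are independent. By polar coordinates, the direction $(X_i-x)/R_i$ has conditional density proportional to $\theta\mapsto f(x+R_i\theta)$ with respect to the uniform distribution on $\mathbb S^{d-1}$. Put $\xi_i=Y_i-m(x)$, so that $\hat m_n(x)-m(x)=\sum_iW_i\xi_i$.

(i) Suppose $R_i=r<r_0$. By A1 and A2, the functions
$$u(\theta)=m(x+r\theta),\qquad g(\theta)=\log f(x+r\theta)$$
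are Lipschitz on the sphere with constants $L_mr$ and $L_fr$. Theorem 5 and A3 give
$$|\mathbb E[\xi_i\mid\mathbf R]|\le|\mathbb E_gu-\mathbb Eu|+|\mathbb Eu-m(x)|\le\frac{L_mL_fr^2}{d}+\frac{Dr^2}{2d}=\frac{Cr^2}{d}.$$
If $R_i\ge r_0$, the left side is at most $M$. Multiply by $|W_i|$ and sum.

(ii) First integrate out the noise given $X_i$. For $R_i<r_0$, Proposition 1 and A3 then give
$$\log\mathbb E[e^{t\xi_i}\mid\mathbf R]\le|t|\frac{CR_i^2}{d}+\frac{t^2}{2}\Big(\sigma^2+\frac{L_m^2R_i^2}{d}\Big).$$
For $R_i\ge r_0$, the left side is at most $|t|M+\sigma^2t^2/2$. By conditional independence,
$$\log\mathbb E\big[e^{t(\hat m_n(x)-m(x))}\mid\mathbf R\big]\le|t|B_n+t^2V_n/2.$$
Chernoff's inequality, applied to each tail, proves the claim.

(iii) Take
$$m(z)=L_m(z_1-x_1)+\frac{D}{2d}|z-x|^2,\qquad f(z)\propto\exp\big(L_f(z_1-x_1)-|z-x|^2\big).$$
The quadratic terms are constant on spheres around $x$, so A1 and A2 hold with $r_0=\infty$. Assumption A3 holds with equality. Moreover,
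$$\mathbb E[\xi_i\mid\mathbf R]=L_mR_i\,\rho(L_fR_i)+\frac{DR_i^2}{2d}.$$
Apply Proposition 2 with $N=d$, multiply by $W_i$, and sum. ∎

**Proof of Theorem 3.** (i) Let $N=d+2p+2$, and let $\pi:\mathbb R^N\to\mathbb R^d$ be the projection onto the first $d$ coordinates. The image under $\pi$ of the uniform distribution on $\mathbb S^{N-1}$ has density proportional to $(1-|z|^2)^{(N-d-2)/2}$, which is $K_p$. In particular, $\mu_2=1/N$.

Extend the restrictions of $m$ and $\log f$ continuously from $\mathcal B(h)$ to its closure, and put
$$u(\theta)=m(x+h\pi\theta),\qquad g(\theta)=\log f(x+h\pi\theta).$$
These functions are Lipschitz with constants $hL_m$ and $hL_f$. Also $\mathbb E_gu=m_h(x)$ and $\mathbb Eu=\bar m_h(x)$. Theorem 5 gives (1).

For the Gaussian kernel we use Khudiakova et al. (2024, Proposition 1.1). Suppose that $-\log K-\kappa|\cdot|^2/2$ is convex for some $\kappa>0$, and that $g$ is $b$-Lipschitz. Their result provides a coupling of $K$ and the density proportional to $e^gK$ at distance at most $b/\kappa$ almost surely. Taking $\kappa=1/\mu_2$ and $b=hL_f$ gives (1).

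In both cases $K$ is radial. Conditioning on $|Z|$ and using A3,
$$|\bar m_h(x)-m(x)|\le\frac{Dh^2\,\mathbb E|Z|^2}{2d}=\frac{D\mu_2h^2}{2}.$$
Together with (1), this proves (2).

(ii) Put $q(z)=K((z-x)/h)$ and, with the convention $0/0=0$,
$$w(z)=n\,\mathbb E\,\frac{q(z)}{q(z)+\sum_{j=2}^nq(X_j)}.$$
By symmetry of the sample,
$$\mathbb E\big[(\hat m_n(x)-m(x))\mathbf 1_{S_n>0}\big]=\int(m-m(x))\,wf,\qquad\mathbb P(S_n>0)=\int wf.$$
The function $w$ is a nondecreasing function of $q$ and vanishes where $q$ does. Thus, for $s>0$, the set $\{w>s\}$ agrees up to a null set with a ball $\mathcal B(r)$, where $0\le r\le h$. Inequality (2) for $K_0$ with bandwidth $r$ gives
$$\Big|\int_{\{w>s\}}(m-m(x))f\Big|\le\frac{Ch^2}{d+2}\int_{\{w>s\}}f.$$
Integrate over $s>0$ and divide by $\int wf$. ∎

**Proof of Theorem 4.** Take $x=0$, and let $Z\sim K$.

(i) Put $u(z)=m(hz)$ and $g(z)=\log f(hz)$. In coordinate $j$ they are Lipschitz with constants $a_j=h_jL_m$ and $b_j=h_jL_f$. Let $T$ have density proportional to $e^gK$. We change one coordinate at a time, following Marton (1986). Put
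$$u_j(z_1,\dots,z_j)=\mathbb E\,u(z_1,\dots,z_j,Z_{j+1},\dots,Z_d),$$
$$g_j(z_1,\dots,z_j)=\log\mathbb E\exp g(z_1,\dots,z_j,Z_{j+1},\dots,Z_d).$$
These are Lipschitz in $z_j$ with constants $a_j$ and $b_j$. Given $T_1,\dots,T_{j-1}$, the density of $T_j$ is proportional to $e^{g_j}k$. Also, $u_{j-1}$ is the average of $u_j$ against $k$ in its last variable. Proposition 3 gives
$$|\mathbb Eu_j(T_1,\dots,T_j)-\mathbb Eu_{j-1}(T_1,\dots,T_{j-1})|\le a_j\Lambda'(b_j).$$
Summing over $j$ proves the upper bound.

For the lower bound, take $m(z)=L_m\sum_jz_j$ and $f(z)\propto\exp(-L_f\sum_j|z_j-c|)$. As $c\to\infty$, the function $\exp(L_f(c-|z_j-c|))$ increases to $e^{L_fz_j}$. By dominated convergence, the design bias tends to $L_m\sum_jh_j\Lambda'(h_jL_f)$.

(ii) The Gaussian satisfies (1) by Theorem 3. Conversely, suppose that (1) holds in every dimension. By scaling, we may take $h=1$. We use a central limit argument of the kind in Gozlan (2009), followed by the characterization argument of Borovkov and Utev (1984).

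For a bounded Lipschitz function $u$, take $m=u$ and $f(z)\propto\exp(tu(z)-t^2|z|)$. As $t\downarrow0$, the design bias is $t\operatorname{Var}u(Z)+O(t^2)$, while $\log f$ has Lipschitz constant at most $t\operatorname{Lip}(u)+t^2$. Hence
$$\operatorname{Var}u(Z)\le\mu_2\operatorname{Lip}(u)^2.\tag{4}$$

Let $\psi\in C^2(\mathbb R)$ have bounded first and second derivatives, with $\mathbb E\psi(Z_1)=0$ and $\eta:=\mathbb E\psi'(Z_1)^2<1$. Put
$$H(z)=\frac1{\sqrt d}\sum_j\psi(z_j),\qquad G(z)=|\nabla H(z)|^2=\frac1d\sum_j\psi'(z_j)^2.$$
Then $|\nabla G|\le2\|\psi'\psi''\|_\infty/\sqrt d$. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $\eta$ and $0$ on $[1,\infty)$. Let $\tau_c$ denote truncation to $[-c,c]$, and take $u=\tau_c(H)\chi(G)$. Since $\chi(G)|\nabla H|\le1$, we have $\operatorname{Lip}(u)\le1+O(c/\sqrt d)$.

As $d\to\infty$, the law of large numbers gives $\chi(G(Z))\to1$ in probability. The central limit theorem gives $H(Z)\to\mathcal N(0,\operatorname{Var}\psi(Z_1))$ in distribution. Letting $d\to\infty$ and then $c\to\infty$ in (4), we obtain $\operatorname{Var}\psi(Z_1)\le\mu_2$. By centring and scaling,
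$$\operatorname{Var}\psi(Z_1)\le\mu_2\,\mathbb E\psi'(Z_1)^2$$
for every $\psi\in C^2(\mathbb R)$ with bounded first and second derivatives.

Equality holds for $\psi(z)=z$. Substituting $\psi(z)=z+\varepsilon\sin(sz)$, with $\varepsilon$ of either sign, shows that the terms linear in $\varepsilon$ must agree:
$$\mathbb E[Z_1\sin(sZ_1)]=\mu_2s\,\mathbb E\cos(sZ_1)\qquad\text{for all real } s.$$
The characteristic function $\hat k(s)=\mathbb E\cos(sZ_1)$ therefore satisfies $\hat k'=-\mu_2s\hat k$ and $\hat k(0)=1$. Thus $\hat k(s)=e^{-\mu_2s^2/2}$, and $k$ is Gaussian. ∎
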